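\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{a4wide,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\eps{\varepsilon}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\one{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\M}{M^{LZ}}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title[Pattern matching for Lempel--Ziv encoded sequences]{A fair-coin limit law for pattern matching in LZ78 and LZW encoded Gibbs sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the longest common substring of two independent sequences compressed into bits by LZ78 or LZW, with an unbounded dictionary. The sources are assumed to have a Gibbs-type property, which holds for instance for all stationary irreducible finite Markov chains of positive entropy. We prove that the first $n$ bits of the two outputs share no substring of length $k$ with probability $\exp(-n^22^{-k-1})+O((\log n)^{-1/9})$, uniformly in $k$. This is the limit law for fair coin tossing. It does not depend on the sources, which may be different. For the same sources, we also show that a randomly placed window of the output is asymptotically uniform in total variation when its length is $o(\log n\log\log n)$, and that this order is sharp.
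\end{abstract}

\maketitle

\section{Introduction}

Data are usually stored in compressed form, and the Lempel--Ziv algorithms are among the main tools for compressing them. The algorithm LZ78 \cite{LZ78} cuts a sequence into phrases, each made of an earlier phrase and one more letter. It records a pointer to the earlier phrase, together with that letter. For instance, $10110111000$ is cut as $1|0|11|01|110|00$ and is described by the pairs
\[(0,1)(0,0)(1,1)(2,1)(3,0)(2,0),\]
which are written in the compressed file as
\[1\;00\;011\;101\;0110\;0100.\]
Welch's variant LZW \cite{Welch} records only pointers. We ask how long a string two unrelated compressed files will share by chance.

Without compression the answer depends on the source. Let $M_n(\x,\y)$ be the length of the longest common substring of the first $n$ symbols of two independent sequences. Strong laws and extreme value approximations for $M_n$ go back to \cite{AW,AGW,KO}. For two fair coins, $\P(M_n<k)$ is close to $\exp(-n^22^{-k-1})$. Barros, Liao and Rousseau \cite{BLR} proved that $M_n\sim2\log n/H_2(\mu)$ almost surely for rapidly mixing sources whose R\'enyi entropy $H_2(\mu)$ exists and is positive. Finer almost sure bounds were recently given in \cite{Sha}.

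Coutinho, Lambert and Rousseau \cite{CLR} replaced the sequences by their images under an encoder $f$ and obtained, under suitable conditions,
\begin{equation}\label{formula}
M_n(f(\x),f(\y))\sim\frac{2}{H_2(f_*\mu)}\log n.
\end{equation}
Rousseau \cite{Ro} raised the question of what happens when $f$ is a compression algorithm, and proved \eqref{formula} for run-length encoding. His argument uses the fact that a short piece of the output is read off a short piece of the input. Lempel--Ziv encoders have no such property, since a pointer depends on the parsing of the whole past.

Here we answer the question for LZ78 and LZW with an unbounded dictionary. The sources satisfy a Gibbs-type hypothesis (G), which covers all the examples computed in \cite{Ro} as well as Gibbs measures of H\"older potentials. Theorem~\ref{thlaw} states that
\[\P\big(M_n(f(\x),f(\y))<k\big)=\exp\big(-n^22^{-k-1}\big)+O\big((\log n)^{-1/9}\big).\]
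Thus the whole limit law is that of fair coins, even for two different sources. We deduce that \eqref{formula} holds, with $H_2(f_*\mu)=\log2$ (Theorem~\ref{thas}). If lengths are measured before compression, stationary ergodic sources satisfying (G) enter the limit law only through the product of their Shannon entropies (Corollary~\ref{corsh}). To our knowledge, even the first-order behaviour was not known for biased Bernoulli sources.

These results bear on the folklore that well-compressed data look like coin tosses. This is true in the sense of normalized divergence, as shown by Visweswariah, Kulkarni and Verd\'u \cite{VKV}, who treat the Lempel--Ziv algorithm, and by Han \cite{Han}. That notion is too weak to control the longest match (Remark~\ref{remopt}). In total variation the folklore fails for the whole output of a fixed-length code \cite{Han,Hay}, and in experiments Lempel--Ziv outputs fail randomness tests \cite{Chang,KS}. Theorem~\ref{thwin} finds, under (G), the scale up to which it does hold in total variation for a randomly placed window: this scale is $\log n\log\log n$. Measures that are singular to the fair coin but share its Poisson pattern statistics were found, among product measures, by Hochman and Paviato \cite{HP}.

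The mechanism is as follows. A pointer has about $\log_2n$ bits, so the longest match involves only a few pointers. Their law is not close to uniform; for example, the $t$-th pointer is smaller than $t$, which biases its leading bits. By exchanging blocks of phrases in the dictionary, we show that the \emph{middle} bits of a pointer are nevertheless almost fair given the past. Most pairs of windows are out of phase, so that at each coordinate at least one of the two shows a middle bit. Such windows agree with nearly the same probability as two strings of coin tosses.

\section{Longest common substring for Lempel--Ziv sequences}

A source is a probability measure $\mu$ on $\mathcal A^{\mathbb N}$, where $\mathcal A=\{0,\dots,d-1\}$ and $d\ge2$. We write $\mu(w)$ for the probability that the sequence begins with the word $w$, and $\mu(v|u)=\mu(uv)/\mu(u)$. Integers are written in binary with the most significant bit first, and $\ell_t=\lceil\log_2t\rceil$.

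\begin{definition}
In both algorithms, the entry $W_t$ is the shortest prefix of the remaining input that is not among $W_0,\dots,W_{t-1}$. Thus $W_t=W_{P_t}a_t$, with a pointer $0\le P_t<t$ and a letter $a_t$.
\begin{itemize}
\item In LZ78, $W_0$ is the empty word. At step $t\ge1$, $W_t$ is removed from the input. The codeword is $P_t$ on $\ell_t$ bits, followed by $a_t$ on $r=\lceil\log_2d\rceil$ bits.
\item In LZW, $W_0,\dots,W_{d-1}$ are the letters. At step $t\ge d$, only $W_{P_t}$ is removed from the input. The codeword is $P_t$ on $\ell_t$ bits, and we put $r=0$.
\end{itemize}
The encoder $f:\mathcal A^{\mathbb N}\to\{0,1\}^{\mathbb N}$ outputs the concatenation of the codewords.
\end{definition}

\begin{definition}
Given $\x$ and $\y$, let $U=f(\x)$ and $V=f(\y)$. We set
\[\M_{n,m}=\max\big\{k:\ U_i^{i+k-1}=V_j^{j+k-1}\text{ for some }1\le i\le n-k+1,\ 1\le j\le m-k+1\big\}\]
and $\M_n=\M_{n,n}$.
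\end{definition}

Our assumption on a source is the following quasi-Bernoulli property.

\medskip
\noindent(G) There is a strongly connected directed graph on $\mathcal A$ (loops allowed), other than a single cycle, such that $\mu(w)>0$ exactly when $w$ is a path of the graph. Such words are called \emph{admissible}. Moreover, there is $K\ge1$ such that, whenever $uv$ is admissible,
\[K^{-1}\mu(u)\mu(v)\le\mu(uv)\le K\mu(u)\mu(v).\]

Stationarity and aperiodicity are not required. Below, $\x$ and $\y$ are independent, with laws $\mu$ and $\nu$. Their alphabets may differ, and each may be encoded by either algorithm.

\begin{theorem}\label{thlaw}
Assume that $\mu$ and $\nu$ satisfy (G), and let $\kappa\ge1$. There is $C$ such that, for all $2\le n\le m\le n^\kappa$ and all $k\ge1$,
\[\Big|\P\big(\M_{n,m}<k\big)-\exp\big(-nm2^{-k-1}\big)\Big|\le\frac{C}{(\log n)^{1/9}}.\]
\end{theorem}

For $q>1$, the R\'enyi entropy of order $q$ of a measure $P$ is
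\[H_q(P)=-\lim_{n\to\infty}\frac1{(q-1)n}\log\sum_{|w|=n}P(w)^q,\]
provided that the limit exists.

\begin{theorem}\label{thas}
Assume that $\mu$ and $\nu$ satisfy (G). Then $H_q(f_*\mu)=\log2$ for every $q>1$ and, almost surely,
\[\lim_{n\to\infty}\frac{\M_n}{\log n}=\frac2{H_2(f_*\mu)}=\frac2{\log2}.\]
\end{theorem}

Let $\widehat M_N$ be the length of the longest common substring of the two outputs produced while the first $N$ letters of $\x$ and $\y$ are read.

\begin{corollary}\label{corsh}
Assume that $\mu$ and $\nu$ satisfy (G) and are stationary and ergodic, with Shannon entropies $h_\mu$ and $h_\nu$ in bits. Then
\[\lim_{N\to\infty}\ \sup_{k\ge1}\Big|\P\big(\widehat M_N<k\big)-\exp\big(-h_\mu h_\nu N^22^{-k-1}\big)\Big|=0.\]
\end{corollary}

The main estimate behind Theorem~\ref{thlaw} also tells us how many consecutive bits of a single compressed file behave like coin tosses.

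\begin{theorem}\label{thwin}
Assume that $\mu$ satisfies (G). Let $\xi$ be uniform on $\{1,\dots,n\}$ and independent of $\x$. Let $D_n(L)$ be the total variation distance between the law of $U_\xi^{\xi+L-1}$ and the uniform law on $\{0,1\}^L$. Then
\[\lim_{n\to\infty}D_n(L_n)=\begin{cases}0&\text{if }L_n/(\log n\log\log n)\to0,\\ 1&\text{if }L_n/(\log n\log\log n)\to\infty.\end{cases}\]
\end{theorem}

\begin{remark}\label{remopt}
The growth of $\M_n$ is not a consequence of optimal compression, nor of the value of $H_2(f_*\mu)$. Insert $j^2$ zeros after the bit of rank $2^j$ of the output, for every $j$. The compression rate and the R\'enyi entropies are unchanged, but any two outputs now share a substring with length of order $(\log n)^2$.
\end{remark}

\begin{remark}
Hypothesis (G) does not follow from the mixing assumptions of \cite{Ro}. We do not treat general $\alpha$- or $\psi$-mixing sources, the algorithm LZ77, or bounded dictionaries.
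\end{remark}

The proofs are in Section~\ref{secproof}. We first describe some sources to which the results apply.

\section{Examples}

\subsection{Bernoulli processes}
Let $\mu=\nu$ be the Bernoulli measure with parameter $0<p<1$ on two letters. It satisfies (G) with $K=1$. The almost sure limit of the longest match divided by $\log n$ equals
\[\frac{2}{-\log(p^2+(1-p)^2)},\qquad\frac4{\log\frac{(1+p)(2-p)}{p(1-p)}},\qquad\frac2{\log2}\]
for, respectively, the original sequences \cite{AW}, their run-length encodings \cite{Ro}, and their LZ78 or LZW encodings. In the last case $p$ is absent from the limit law as well.

\subsection{Markov chains}
Consider an irreducible finite Markov chain whose transition matrix $(p_{ab})$ is not a permutation matrix, with a positive initial distribution $\pi$. If $u$ ends with $a$ and $v$ begins with $b$, then $\mu(uv)=\mu(u)\mu(v)p_{ab}/\pi_b$. Hence (G) holds for the graph of positive transitions. Periodic chains and forbidden transitions are allowed.

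\subsection{Gibbs measures and hidden Markov chains}
The Gibbs measure of a H\"older potential on a mixing one-step subshift of finite type satisfies (G), by the Gibbs inequality and bounded distortion \cite{Bowen}.

Consider also a finite hidden Markov chain with positive initial distribution and positive transition matrix, in which every letter can be emitted. Let $\mu_i$ be the law of the output from the hidden state $i$. Both $\mu(v)$ and $\mu(v|u)$ are averages of the $\mu_i(v)$ with weights bounded below, so (G) holds for the complete graph.

\section{Proof of the main results}\label{secproof}

The positive constants $C,c$ may change from line to line. They depend only on the sources and on parameters that have been fixed. Since $C$ can be enlarged, we assume throughout that the quantities tending to infinity are large.

We begin with some consequences of (G). With $\delta=\min_a\mu(a)/K$, we have $\mu(a|u)\ge\delta$ whenever $ua$ is admissible. Every admissible word of length $d$ contains a letter with at least two successors, since the graph is strongly connected and is not a cycle. After such a letter, no letter has conditional probability above $1-\delta$. Therefore
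\begin{equation}\label{decay}
\mu(v|u)\le Ce^{-c|v|}.
\end{equation}
It follows that a sequence has at most $C$ prefixes $w$ with $y\le\mu(w)<2y$. The sum of $\mu(w)$ over all such words is thus at most $C$, and there are at most $C/y$ of them. Summing over dyadic ranges gives
\begin{equation}\label{count}
\card\{w:\mu(w)\ge y\}\le C/y.
\end{equation}

Next we put the two algorithms in one framework. In LZW, replace each $W_t$, $t\ge d$, by the word formed by its pairs of consecutive letters. Successive entries overlap in one letter, so we obtain exactly the LZ78 phrases of the sequence $(x_ix_{i+1})_{i\ge1}$. This sequence satisfies (G) on the alphabet of edges: the edge graph is strongly connected and is not a cycle, and $\mu(uav)\asymp\mu(ua)\mu(av)$ for admissible $uav$.

From now on, $\mu$ and $d$ refer to this recoded source in the case of LZW. In both cases $W_\iota,W_{\iota+1},\dots$ are the LZ78 phrases of a source satisfying (G), numbered from a constant $\iota\ge1$, and $a_t$ is the last letter of $W_t$. The \emph{parent} of a word of length at least two is obtained by deleting its last letter, and the pointer of the word is the index of its parent. The pointer of a one-letter word is an integer smaller than $\iota$, determined by that letter.

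The \emph{token} $(P_t,a_t)$ is written on $\ell_t+\lceil\log_2d\rceil$ bits, and the codeword consists of its first $\ell_t+r$ bits. The tokens determine the phrases. The codeword of index $t$ occupies a deterministic interval $I_t$ of positions in $U$, and $\max I_t\sim t\log_2t$.

Let $\F_t=\sigma(W_s:s<t)$. Let $\partial_t$ be the set of \emph{leaves} at time $t$, that is, the nonempty admissible words that are not among $W_\iota,\dots,W_{t-1}$ although all their proper nonempty prefixes are. At most $d$ leaves have the same pointer. Every admissible sequence has exactly one prefix in $\partial_t$. Thus $\sum_{w\in\partial_t}\mu(w)=1$ and, for $w\in\partial_t$,
\begin{equation}\label{pt}
p_t(w):=\P(W_t=w\mid\F_t)=\mu(w|W_\iota\cdots W_{t-1})\le K\mu(w).
\end{equation}

\subsection{Three estimates}
Lemmas~\ref{lemtree} and~\ref{lemwin} will be proved after the theorems.

\begin{lemma}\label{lemtree}
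(i) There is $\eta>0$ such that, with probability at least $1-Ce^{-ct}$, we have $\P(a_t=a\mid\F_t)\ge\eta$ for every letter $a$.

(ii) For every $q>1$, we have $\E\sum_{w\in\partial_t}\mu(w)^q\le C_qt^{1-q}$.
\end{lemma}

\begin{lemma}\label{lembits}
Fix $\beta\ge1$ and $\eps>0$. Let $x\ge2$, and let $D\subset[x,x^\beta]$ be a union of at most two intervals of integers, with $|D|\le\beta\log x$. For any deterministic functions $g_i$,
\[\P\big(U_i=g_i(U_1^{i-1})\text{ for all }i\in D\big)\le Cx^\eps2^{-|D|}.\]
\end{lemma}

\begin{proof}
The set $D$ meets a bounded number of codewords, with indices $cx/\log x\le t\le Cx^\beta$. For $\eps'>0$, let $\Phi_t\in\F_t$ be the event that $\mu(w)\le t^{\eps'-1}$ for all $w\in\partial_t$. By Lemma~\ref{lemtree}(ii) with $q$ large,
\[\P(\Phi_t^c)\le C_qt^{1-q\eps'}\le C2^{-|D|}.\]
Given $\F_t$, at most $Ct2^{-|D\cap I_t|}$ tokens obey the conditions imposed in $I_t$. On $\Phi_t$ their total conditional probability is at most $Ct^{\eps'}2^{-|D\cap I_t|}$, by \eqref{pt}. We multiply these bounds by successive conditioning and take $\eps'$ small.
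\end{proof}

Integrals and norms of functions on $\{0,1\}^L$ refer to the uniform probability measure. For a given $L$ and for $i\in I_t$, define the random probability densities
\[\rho_i(w)=2^L\,\P\big(U_i^{i+L-1}=w\mid\F_t\big),\qquad R_t=\frac1{|I_t|}\sum_{i\in I_t}\rho_i.\]
Our main estimate says that $R_t$ is close to $1$ for most $t$.

\begin{lemma}\label{lemwin}
There are random variables $\Lambda_t\ge1$, with $\sup_t\E\Lambda_t^q<\infty$ for all $q\ge1$, and a constant $C$ with the following property. Let $\ell$ be large, $T=2^{\ell-1}$, and let $B,L$ be integers with $2\le B\le\ell$ and $L\le(B-1)\ell$. Then
\begin{equation}\label{four}
\int\rho_i^4\le\Lambda_t^B\qquad(T<t\le2T,\ i\in I_t)
\end{equation}
and
\begin{equation}\label{flat}
\frac1T\sum_{T<t\le2T}\E\big[\Lambda_t^{-B}\|R_t-1\|_2^2\big]\le CB\ell^{-1/4}.
\end{equation}
\end{lemma}

Let $\mathcal T_n=\{t:I_t\subset(\sqrt n,n]\}$. Any codeword containing a position larger than $\sqrt n$ has $\ell_t\ge\frac13\log_2n$. The dyadic ranges $(T,2T]$ that meet $\mathcal T_n$ account for $O(n)$ bits in total. Hence, if $2\le B\le\frac13\log_2n$ and $L\le\frac13(B-1)\log_2n$, then \eqref{flat} gives
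\begin{equation}\label{flatn}
\frac1n\sum_{t\in\mathcal T_n}|I_t|\,\E\big[\Lambda_t^{-B}\|R_t-1\|_2^2\big]\le CB(\log n)^{-1/4}.
\end{equation}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thlaw}]
Put $L=k+1$ and $\lambda=nm2^{-L}$. Both $\P(\M_{n,m}<k)$ and $e^{-\lambda}$ are monotone in $k$. It therefore suffices to treat
\[1/\log n\le\lambda\le\log\log n,\]
because at the extreme values of $k$ in this range $e^{-\lambda}$ is within $(\log n)^{-1/2}$ of $0$ or $1$. In particular $k=\log_2(nm)+O(\log\log n)$. We take $B=\lceil3\kappa+10\rceil$.

By \eqref{four} and Jensen's inequality, any window of length $L$ of $U$ or $V$ that starts after position $\sqrt n$ has a law whose density is bounded in $L^2$ by a constant. As usual in sequence matching \cite{AGW}, we count the matches that cannot be extended to the left:
\[A_{ij}=\{U_i\ne V_j,\ U_{i+1}^{i+k}=V_{j+1}^{j+k}\}=\{U_i^{i+k}=\omega_j\},\]
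where $\omega_j$ is $V_j^{j+k}$ with its first bit flipped. Independence and the Cauchy--Schwarz inequality give, for $i,j>\sqrt n$,
\begin{equation}\label{cs}
\P(A_{ij})\le C2^{-L},\qquad\E|R_t(\omega_j)-1|\le C\,\E\|R_t-1\|_2.
\end{equation}

\emph{Step 1: early matches.} Consider the events $U_i^{i+k-1}=V_j^{j+k-1}$ with $i\le n$, $j\le m$ and $\min(i,j)\le\sqrt n+1$. Let $p=\max(i,j)$. We apply Lemma~\ref{lembits} to the window starting at $p$, conditionally on the other sequence.

If $p>\sqrt n+1$, the probability is at most $Cn^{1/8}2^{-k}$, and there are $O(m\sqrt n)$ such pairs. If $p\le\sqrt n+1$, we use only the last $\lceil3\log_2(p+k)\rceil\le k$ bits of the window, with $x=(p+k)/2$. The probability is then at most $C(p+k)^{-5/2}$. Altogether, early matches have probability at most
\[C\lambda n^{-3/8}+C\sum_{p\ge1}p(p+k)^{-5/2}\le C(\log n)^{-1/2}.\]

\emph{Step 2: groups.} Arrange the codewords contained in $(\sqrt n,n-k]$ into groups $G_1,G_2,\dots$ of $\lceil\log n\rceil$ consecutive indices, leaving out $B$ indices between one group and the next. The last group may be shorter. Only $O(n/\log n)$ positions are left out. Let $\mathcal J$ be the set of integers in $(\sqrt n,m-k]$, and set
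\[S_g=\sum_{t\in G_g}\sum_{i\in I_t}\sum_{j\in\mathcal J}\one_{A_{ij}},\qquad\lambda_g=2^{-L}|\mathcal J|\sum_{t\in G_g}|I_t|.\]
If some $S_g$ is positive, then $\M_{n,m}\ge k$. Conversely, sliding a match of length $k$ to the left as far as possible produces either an early match or an event $A_{ij}$ with $\sqrt n<i\le n-k$ and $j\in\mathcal J$. By Step 1 and \eqref{cs},
\begin{equation}\label{reduce}
\P(\M_{n,m}<k)=\P(S_g=0\text{ for all }g)+O\big((\log n)^{-1/2}\big).
\end{equation}

\emph{Step 3: conditional means.} Let $\mathcal H_g=\F_{\min G_g}\vee\sigma(V)$. Because of the gaps, $S_1,\dots,S_{g-1}$ are $\mathcal H_g$-measurable. For $i\in I_t$ we have $\P(A_{ij}\mid\F_t\vee\sigma(V))=2^{-L}\rho_i(\omega_j)$, so
\[\E[S_g\mid\mathcal H_g]-\lambda_g=2^{-L}\sum_{t\in G_g}|I_t|\sum_{j\in\mathcal J}\E[R_t(\omega_j)-1\mid\mathcal H_g].\]
We use \eqref{cs}, and then the Cauchy--Schwarz inequality with \eqref{flatn} and $\E\Lambda_t^B\le C$. This yields
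\begin{equation}\label{mean}
\sum_g\E\big|\E[S_g\mid\mathcal H_g]-\lambda_g\big|\le\frac{C\lambda}n\sum_{t\in\mathcal T_n}|I_t|\,\E\|R_t-1\|_2\le C\lambda(\log n)^{-1/8}.
\end{equation}

\emph{Step 4: two matches in one group.} Let $(i,j)\ne(i',j')$ be two pairs counted in $S_g$, with $i'=i+s$ and $s\ge0$. We claim that
\begin{equation}\label{pair}
\P(A_{ij}\cap A_{i'j'})\le Cn^{1/4}2^{-2k}.
\end{equation}
If $s>k$, then given $V$ the event prescribes two disjoint windows of $U$, and Lemma~\ref{lembits} applies. If $s\le k$ and $j'=j+s$, then $s\ge1$ and the two events are incompatible: the first requires $U_{i'}=V_{j'}$ and the second forbids it.

In the remaining case the intersection forces $V_{j+s+u}=V_{j'+u}$ for $1\le u\le k-s$, with $j+s\ne j'$. This prescribes $k-s$ consecutive bits of $V$ in terms of earlier bits, so it has probability at most $Cn^{1/8}2^{-(k-s)}$. Given $V$, the intersection also prescribes $U_{i+1}^{i+s+k}$, which has probability at most $Cn^{1/8}2^{-(k+s)}$. This proves \eqref{pair}.

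A group covers $O(\log^2n)$ positions. Consequently
\begin{equation}\label{second}
\sum_g\E[S_g(S_g-1)]\le Cn^{5/4}(\log n)^2m^22^{-2k}\le Cn^{-1/2}.
\end{equation}

\emph{Step 5: conclusion.} Let $e_g=\E|\P(S_g\ge1\mid\mathcal H_g)-\lambda_g|$. Since $0\le S_g-\one_{\{S_g\ge1\}}\le S_g(S_g-1)$, estimates \eqref{mean} and \eqref{second} give $\sum_ge_g\le C(\log n)^{-1/9}$. Conditioning on $\mathcal H_g$ shows that
\[\big|\P(S_1=\dots=S_g=0)-(1-\lambda_g)\P(S_1=\dots=S_{g-1}=0)\big|\le e_g.\]
So the probability that all the $S_g$ vanish is within $\sum_ge_g$ of $\prod_g(1-\lambda_g)$. Finally, $\sum_g\lambda_g=\lambda+O(\lambda/\log n)$ and $\sum_g\lambda_g^2=O(n^{-1/2})$. The theorem follows from \eqref{reduce}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thas}]
By Theorem~\ref{thlaw},
\[\P\big(|\M_n-2\log_2n|>2\log_2\log n\big)\le C(\log n)^{-1/9}.\]
This is summable along $n_j=\lceil e^{j^{10}}\rceil$. The Borel--Cantelli lemma, the monotonicity of $\M_n$ and the relation $\log n_{j+1}\sim\log n_j$ give the almost sure limit.

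For the entropy we use a form of Ziv's inequality (compare \cite[Lemma 13.5.5]{CT}). The first $n$ bits contain $t$ complete codewords, where $t\log_2t\sim n$. A given value of these bits is compatible with at most $d^t$ lists of $t$ phrases. The phrases in a list are distinct, so by \eqref{count} the $j$-th largest of their measures is at most $C/j$. By (G), the list has probability at most $(CK)^t/t!$. Hence $\max_{|w|=n}f_*\mu(w)\le2^{-n+o(n)}$. Together with Jensen's inequality, this gives
\[2^{-(q-1)n}\le\sum_{|w|=n}f_*\mu(w)^q\le2^{-(q-1)n+o(n)}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corsh}]
For a stationary ergodic source, the number $c(N)$ of LZ78 phrases in the first $N$ letters satisfies $c(N)\log_2N/N\to h_\mu$ almost surely \cite[Section II.2]{Shields}. Passing to pairs of letters does not change the entropy, and $h_\mu>0$ by \eqref{decay}. So, for each $\eps>0$, the two outputs have lengths within factors $1\pm\eps$ of $h_\mu N$ and $h_\nu N$, with probability tending to one. Since $\M_{n,m}$ is monotone in $n$ and $m$, Theorem~\ref{thlaw} bounds the supremum in the statement by $O(\eps)+o(1)$.
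\end{proof}

\begin{proof}[Proof of Theorem~\ref{thwin}]
Suppose first that $L=L_n=o(\log n\log\log n)$. Then $B=\lceil3L/\log_2n\rceil+1$ is $o(\log\log n)$. For $y>1$,
\[\|R_t-1\|_1\le2\cdot\one_{\{\Lambda_t>y\}}+y^{B/2}\Lambda_t^{-B/2}\|R_t-1\|_2.\]
By convexity, Markov's inequality and \eqref{flatn},
\[D_n(L)\le o(1)+\frac1n\sum_{t\in\mathcal T_n}|I_t|\,\E\|R_t-1\|_1\le o(1)+\frac Cy+Cy^{B/2}B^{1/2}(\log n)^{-1/8}.\]
We let $n\to\infty$ and then $y\to\infty$.

Suppose now that $L/(\log n\log\log n)\to\infty$. As $D_n$ is nondecreasing, we may assume that $L\le\log^2n$. Fix $0<\eps<1/2$. Let $\mathcal S\subset\{0,1\}^L$ be the set of words for which there are an integer $\ell\in[\frac13\log_2n,\log_2n]$ and a residue class modulo $\ell+r$ such that every complete field of $\ell$ bits starting in that class represents an integer smaller than $(1-\eps)2^\ell$. The uniform measure of $\mathcal S$ is at most
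\[C(\log n)^2(1-\eps/2)^{L/(2\log_2n)-2}=o(1).\]
Since $P_s<s$ for all $s$, the window belongs to $\mathcal S$ whenever $\xi\in I_t$ for some $t\in\mathcal T_n$ with $t+L\le(1-\eps)2^{\ell_t}$. The last condition excludes at most $\eps2^\ell+L+1$ indices with $\ell_t=\ell$, hence a proportion at most $C\eps+o(1)$ of the positions. Thus $\liminf D_n(L_n)\ge1-C\eps$, and $\eps$ is arbitrary.
\end{proof}

\subsection{The leaves of the dictionary}
We regard the dictionary as a growing random tree, and follow its branches by means of waiting times, as in \cite{Pittel,AS}.

\begin{proof}[Proof of Lemma~\ref{lemtree}]
Fix a letter $e$. Let $Z_1,Z_2,\dots$ be the successive phrases that begin with $e$, and let $\mathcal L_m$ be the set of leaves beginning with $e$ once $Z_1,\dots,Z_m$ have been added. We call $\mu(w)$ the mass of $w$, so that $\mathcal L_m$ has total mass $\mu(e)$. If the list is finite, we continue it with auxiliary randomness, drawing $w\in\mathcal L_m$ with probability $\mu(w)/\mu(e)$.

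Given the input $u$ that precedes a phrase, and given that its first letter is $e$, the phrase equals the leaf $w$ with probability $\mu(w|u)/\mu(e|u)$. By (G), this is within a constant factor $K_1\ge1$ of $\mu(w)$. Averaging over the possible histories, we get
\begin{equation}\label{own}
K_1^{-1}\mu(w)\le\P(Z_{m+1}=w\mid Z_1,\dots,Z_m)\le K_1\mu(w)\qquad(w\in\mathcal L_m).
\end{equation}

\emph{Step 1.} We show that there is $\eta_0>0$ such that, for every letter $a$,
\begin{equation}\label{fringe}
\P\big(\text{the words of $\mathcal L_N$ ending with $a$ have total mass less than }\eta_0\big)\le Ce^{-cN}.
\end{equation}
Call a word heavy if its mass exceeds $\Gamma/N$, where $\Gamma$ is a large constant. The total mass of the heavy leaves is nonincreasing in $m$. If it exceeds $\mu(e)/2$ at time $\lfloor N/2\rfloor$, then each earlier draw was heavy with conditional probability at least $\mu(e)/(2K_1)$. However, at most $CN/\Gamma$ draws can be heavy, by \eqref{count}. For $\Gamma$ large, Azuma's inequality shows that this event has probability at most $e^{-cN}$. Moreover, at times $m\le N$, the leaves of mass less than $\gamma/N$ have total mass at most $(d+1)\gamma$.

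Say that $\Pi(j,\gamma)$ holds at time $m$ if $\mathcal L_m$ contains at least $\gamma N$ words of mass in $[\gamma/N,\Gamma/N]$ from whose last letter one can reach $a$ in at most $j$ steps. We have just shown that, for a small $\gamma_d>0$, $\Pi(d,\gamma_d)$ holds throughout $[N/2,N]$ with probability at least $1-e^{-cN}$.

Suppose that $\Pi(j,\gamma)$ holds at time $m$, with $j\ge1$, and let $S$ be the corresponding set of leaves. Put
\[\eps=\min\Big(\frac\gamma4,\ \frac{\gamma^2}{8K_1^2\Gamma},\ \frac1{2d}\Big).\]
We claim that $\Pi(j-1,\gamma')$ holds at time $m+\lfloor\eps N\rfloor$ with conditional probability at least $1-Ce^{-cN}$, for some $\gamma'>0$ independent of $m$ and $N$.

If at least half of the words of $S$ end with $a$, then at least $\gamma N/4$ of these are still leaves at that time, and the claim holds. Otherwise, for each word $w\in S$ not ending with $a$, choose an admissible child $w'$ whose last letter is one step closer to $a$. Its mass lies in $[\delta\gamma/N,\Gamma/N]$. Consider the number of chosen children that are currently leaves. It starts at zero and stays at most $\eps N$ during the next $\lfloor\eps N\rfloor$ draws. By \eqref{own}, at each of these draws it increases by one with probability at least $\gamma^2/(4K_1)$, and decreases by one with probability at most $K_1\eps\Gamma\le\gamma^2/(8K_1)$. Azuma's inequality proves the claim.

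We apply the claim $d$ times, choosing the starting time in $[N/2,N]$ so that the last application ends at time $N$. This gives $\Pi(0,\gamma_0)$ at time $N$ for some $\gamma_0>0$, and hence \eqref{fringe} with $\eta_0=\gamma_0^2$.

\emph{Step 2.} Let $N_0=\lceil\eta_1t\rceil$, where $\eta_1>0$ is small. Outside an event of probability $Ce^{-cN_0}$, the mass in \eqref{fringe} is at least $\eta_0$ for all letters $e,a$ and all $N\ge N_0$. Suppose that this is the case, and fix a letter $e'$.

For all but at most $dN_0$ indices $s$, the first letter of $W_s$ has already begun $N_0$ phrases. For such $s$, given $\F_s$ and this first letter, $W_s$ ends with a predecessor of $e'$ with probability at least $\eta_0/K_1$. So $W_{s+1}$ begins with $e'$ with conditional probability at least $\delta\eta_0/K_1$. For $\eta_1$ small enough, Azuma's inequality gives
\begin{equation}\label{starts}
\P\big(\text{some letter begins fewer than $N_0$ of the phrases }W_s,\ s<t\big)\le Ce^{-ct}.
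\end{equation}
Thus, with probability at least $1-Ce^{-ct}$, the leaves in $\partial_t$ that begin with $e$ and end with $a$ have mass at least $\eta_0$, for all $e$ and $a$. Taking for $e$ a successor of $a_{t-1}$, we obtain (i) with $\eta=\eta_0/K$.

\emph{Step 3.} Let $w$ be an admissible word beginning with $e$, and define $\tau_w$ by $Z_{\tau_w}=w$. Then $\tau_w$ is the sum of the times spent as leaves by the nonempty prefixes $v$ of $w$. By \eqref{own}, each of these times is conditionally dominated by a geometric variable of parameter $\mu(v)/K_1$. A geometric variable $G$ of parameter $p$ satisfies $\E e^{sG}\le(1-s/p)^{-1}$ for $0\le s<p$. Hence, by \eqref{decay},
\[\E\exp\Big(\frac{\mu(w)\tau_w}{2K_1}\Big)\le\prod_v\Big(1-\frac{\mu(w)}{2\mu(v)}\Big)^{-1}\le\exp\Big(\sum_v\frac{\mu(w)}{\mu(v)}\Big)\le C.\]
It follows that $\P(\tau_w>N_0)\le Ce^{-ct\mu(w)}$. Outside the event in \eqref{starts}, $w\in\partial_t$ implies $\tau_w>N_0$.

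The leaves of mass at most $1/t$ contribute at most $t^{1-q}$ to the sum in (ii), and the whole sum is at most one. Splitting the other words according to their mass and using \eqref{count}, we obtain
\[\E\sum_{w\in\partial_t}\mu(w)^q\le Ce^{-ct}+t^{1-q}+C\sum_{j\ge0}t\Big(\frac{2^{j+1}}t\Big)^qe^{-c2^j}\le C_qt^{1-q}.\qedhere\]
\end{proof}

\subsection{The middle bits of a pointer}
Let $\ell$ be large, $T=2^{\ell-1}$ and $b=\lfloor\ell^{3/4}\rfloor$. For $T<t\le2T$, the \emph{middle bits} of $P_t$ are those of rank $b+1,\dots,\ell-b$. Let $\pi_t$ be the conditional law, given $\F_t$, of the first $\ell-b$ bits of $P_t$. Let $\bar\pi_t$ be obtained from $\pi_t$ by keeping the first $b$ bits and replacing the middle bits with independent fair bits. For measures, $|\cdot|_1$ denotes the $\ell^1$ norm.

\begin{lemma}\label{lemmid}
We have $\displaystyle\frac1T\sum_{T<t\le2T}\E|\pi_t-\bar\pi_t|_1\le Cb^{-1/2}$.
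\end{lemma}

A standard orthogonality argument provides a scale at which neighbouring blocks of indices are almost equally likely to contain the pointer. We then move a distant block of phrases next to a given one, which costs only a bounded factor in probability. Reorderings of LZ78 phrases also underlie Seroussi's universal types \cite{Ser}.

\begin{proof}
Put $\Delta=2^{\ell-b}$, and call the integer intervals $[j\Delta,(j+1)\Delta)$ \emph{cells}. The first $b$ bits of a pointer specify its cell. At most $d\Delta$ leaves in $\partial_s$ have a pointer larger than $s-\Delta$. The Cauchy--Schwarz inequality and Lemma~\ref{lemtree}(ii) therefore give
\begin{equation}\label{recent}
\E\big[\text{mass of the leaves in $\partial_s$ with pointer larger than }s-\Delta\big]\le C(\Delta/s)^{1/2}.
\end{equation}

\emph{Step 1: forgetting the earlier cells.} This step is an entropy version of the merging of opinions \cite{BD}. Let $t_0\ge T$ be the first element of the cell of $t$, and define a probability on $\partial_t$ by
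\[\hat p_t(w)=\mu(w|W_{t_0}\cdots W_{t-1})\le K\mu(w).\]
Let $v=W_{t_0}\cdots W_{t_0+\Delta-1}$. The chain rule for relative entropy gives
\[\sum_{s=t_0}^{t_0+\Delta-1}\E\,D(p_s\|\hat p_s)=\E\log\frac{\mu(v|W_\iota\cdots W_{t_0-1})}{\mu(v)}\le\log K.\]
By Pinsker's inequality,
\begin{equation}\label{merge}
\frac1T\sum_{T<t\le2T}\E|p_t-\hat p_t|_1\le C\Delta^{-1/2}.
\end{equation}

Now fix $t$. For $0\le s<t_0$, set
\[z_s=t_0\,\hat p_t\{w\in\partial_t:\ w\text{ has pointer }s\},\]
and write $\|z\|^2=t_0^{-1}\sum_{s<t_0}z_s^2$. Lemma~\ref{lemtree}(ii) gives
\begin{equation}\label{zfour}
\frac1{t_0}\sum_{s<t_0}\E z_s^4\le C.
\end{equation}
Let $z^{(h)}$ be obtained by averaging $z$ over the dyadic intervals of length $2^h$. The linear map sending $p_t$ to $\pi_t-\bar\pi_t$ has $\ell^1$ operator norm at most $2$. Hence
\[|\pi_t-\bar\pi_t|_1\le2|p_t-\hat p_t|_1+2\hat p_t\{\text{pointer}\ge t_0\}+\|z^{(b)}-z^{(\ell-b)}\|.\]
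In view of \eqref{recent} and \eqref{merge}, it remains to prove that
\begin{equation}\label{goal}
\E\|z^{(b)}-z^{(\ell-b)}\|^2\le C/b.
\end{equation}

\emph{Step 2: choice of a scale.} The differences $z^{(h)}-z^{(h+1)}$, $0\le h<\ell-b$, are orthogonal, and the sum of their squared norms is at most $\|z\|^2$. By \eqref{zfour}, there is a deterministic integer $h\in[b/8,b/4]$ such that $\E\|z^{(h)}-z^{(h+1)}\|^2\le C/b$.

Call the dyadic intervals of length $2^h$ in $[0,t_0)$ \emph{blocks}. For a block $J$, let $z(J)$ be the average of $z$ on $J$, and let $J^*$ be the other half of the dyadic interval of length $2^{h+1}$ containing $J$. Our choice of $h$ gives
\begin{equation}\label{sibling}
\avg_J\E\big(z(J)-z(J^*)\big)^2\le C/b.
\end{equation}
On the other hand, since $h\le b\le\ell-b$,
\begin{equation}\label{far}
\|z^{(b)}-z^{(\ell-b)}\|^2\le\|z^{(h)}-z^{(\ell-b)}\|^2=\frac12\avg_{J,J'}\big(z(J)-z(J')\big)^2,
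\end{equation}
where the average is over ordered pairs of blocks in the same cell.

\emph{Step 3: exchanging two blocks.} The possible values of $(W_\iota,\dots,W_{t-1})$ are the lists of distinct nonempty words whose concatenation is admissible and in which every word of length at least two comes after its parent. The probability of such a list is the measure of its concatenation.

Call an index $s<t_0$ \emph{clean} if $s\ge\iota$ and neither the parent nor any child of $W_s$ has its index in the cell of $s$. Let $J_1$ and $J_2$ be two blocks in the same cell, starting at $s_1<s_2$. An offset $0\le u<2^h$ is a \emph{meeting} if $a_{s_1+u}=a_{s_2+u}$. Put $u_0=\lceil2^{h/2}\rceil$. Let $\mathcal G(J_1,J_2)=\mathcal G(J_2,J_1)$ be the event that all the indices in $J_1\cup J_2$ are clean, and that there is a meeting among the first $u_0$ offsets and another among the last $u_0$.

On this event, let $u_-<u_+$ be the first and last meetings. Define $\phi$ by exchanging $W_{s_1+u}$ and $W_{s_2+u}$ for all $u_-<u\le u_+$. This map has the following properties.
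\begin{itemize}
\item The new list is a possible one. Parents still precede children, because the moved indices are clean. The concatenation changes from $v_1v_2v_3v_4v_5$ to $v_1v_4v_3v_2v_5$, where $v_1$ and $v_3$ end with the same letter, and so do $v_2$ and $v_4$. It therefore remains admissible.
\item The set of phrases in each cell and the set of meetings are unchanged. So $\phi$ is an involution of $\mathcal G(J_1,J_2)$.
\item By (G), $\phi$ changes the probability of a list by a factor between $K^{-8}$ and $K^8$.
\item The set $\partial_t$ and the phrases $W_{t_0},\dots,W_{t-1}$ are unchanged, and hence so is $\hat p_t$. Thus $\phi$ exchanges $z_{s_1+u}$ and $z_{s_2+u}$ for $u_-<u\le u_+$, and fixes the other coordinates of $z$.
\end{itemize}

Let $J,J'$ be blocks in the same cell, with $J'\notin\{J,J^*\}$. We apply the exchange to $J^*$ and $J'$, and write $\mathcal G=\mathcal G(J^*,J')$. On $\mathcal G$ we have $z(J)\circ\phi=z(J)$. At most $2u_0$ offsets are not exchanged, so the Cauchy--Schwarz inequality gives
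\[\big(z(J')-z(J^*)\circ\phi\big)^2\le4u_02^{-2h}\sum_{s\in J^*\cup J'}z_s^2.\]
Changing variables by $\phi$, we obtain
\begin{equation}\label{swap}
\E\big[\one_{\mathcal G}\big(z(J)-z(J')\big)^2\big]\le2K^8\,\E\big(z(J)-z(J^*)\big)^2+8u_02^{-2h}\sum_{s\in J^*\cup J'}\E z_s^2.
\end{equation}
If $J'\in\{J,J^*\}$, this inequality holds trivially with $\mathcal G$ equal to the whole space. By \eqref{zfour} and \eqref{sibling}, the average of its right-hand side is at most $C/b+C2^{-h/2}\le C/b$.

\emph{Step 4: the exchange is usually possible.} By \eqref{pt} and \eqref{recent}, the expected number of indices that are not clean is at most
\[\iota+2\sum_{\iota\le s<t_0}\P(P_s>s-\Delta)\le C(\Delta T)^{1/2}.\]
The expected proportion of blocks containing such an index is thus at most $C2^h(\Delta/T)^{1/2}\le C2^{-b/4}$.

To find meetings, condition on $\F_{s_2}$, which determines the letters $a_{s_1+u}$, and reveal the phrases of the later block one at a time. Since $s_2\ge2^h$, Lemma~\ref{lemtree}(i) shows that one of the two required meetings is missing with probability at most
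\[2(1-\eta)^{u_0}+C\sum_{s\ge2^h}e^{-cs}\le C2^{-b/4}.\]
Hence $\avg_{J,J'}\P(\mathcal G^c)\le C2^{-b/4}$. By \eqref{zfour} and the Cauchy--Schwarz inequality,
\[\avg_{J,J'}\E\big[\one_{\mathcal G^c}\big(z(J)-z(J')\big)^2\big]\le C2^{-b/8}.\]
Together with \eqref{far} and \eqref{swap}, this proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemwin}]
Define
\[\Lambda_t=1+C_0t^3\sum_{w\in\partial_t}\mu(w)^4,\]
where $C_0$ is a large constant. As $\mu$ is a probability on $\partial_t$, Jensen's inequality gives $(\sum_{\partial_t}\mu(w)^4)^q\le\sum_{\partial_t}\mu(w)^{3q+1}$. So all the moments of $\Lambda_t$ are bounded, by Lemma~\ref{lemtree}(ii).

Let $Q$ be the conditional law, given $\F_t$, of the tokens of index $t,\dots,t+B-1$. It is a measure on a binary cube with at most $(Ct)^B$ points. Replacing a leaf by its children cannot increase $\sum\mu(w)^4$. By \eqref{pt}, summing over the tokens from the last to the first,
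\[\sum_\omega Q(\omega)^4\le\Big(K^4\sum_{w\in\partial_t}\mu(w)^4\Big)^B.\]
For $C_0$ large, the fourth power of the density of $Q$ therefore has integral at most $\Lambda_t^B$. For $i\in I_t$, $\rho_i$ is a marginal of this density, so \eqref{four} follows from Jensen's inequality. In particular $\Lambda_t^{-B}\|R_t-1\|_2^2\le1$, and the last $B$ values of $t$ contribute at most $B/T$ to \eqref{flat}. We now assume that $t\le2T-B$.

Define a second law $\tilde Q$ on the same cube by generating the tokens successively, as follows. Suppose that the tokens generated before index $s$ have positive probability under $Q$, so that they determine $\pi_s$. Draw the first $\ell-b$ bits of the next token from $\bar\pi_s$. Draw its other bits from their true conditional law given all the earlier bits, or uniformly if that law is undefined. If instead the earlier tokens have probability zero under $Q$, draw the whole token uniformly.

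Replacing the transition kernels one at a time gives
\[\theta_t:=|Q-\tilde Q|_1\le\sum_{s=t}^{t+B-1}\E\big[|\pi_s-\bar\pi_s|_1\bigm|\F_t\big].\]
By Lemma~\ref{lemmid},
\begin{equation}\label{theta}
\frac1T\sum_{T<t\le2T-B}\E\theta_t\le CBb^{-1/2}.
\end{equation}
Let $\tilde\rho_i$ be the density under $\tilde Q$ of the window starting at $i$. Then $\int|\rho_i-\tilde\rho_i|\le\theta_t$. Under $\tilde Q$, each middle bit is fair and independent of all the preceding bits. In particular, it is independent of the preceding bits of the window.

Call $i,i'\in I_t$ \emph{out of phase} if, for every $0\le u<L$, at least one of the positions $i+u$ and $i'+u$ holds a middle bit. The other positions form an interval of length $2b+r$ modulo $\ell+r$. So the proportion of pairs that are not out of phase is at most $Cb/\ell$.

Take a pair that is out of phase, and draw two independent words with densities $\tilde\rho_i$ and $\tilde\rho_{i'}$. Given their first $u$ bits, at least one of the two next bits is fair, so these two bits agree with probability $1/2$. The words are thus equal with probability exactly $2^{-L}$, that is,
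\[\int\tilde\rho_i\tilde\rho_{i'}=1.\]
To return to the true densities, we use the pointwise inequality
\[\rho_i\rho_{i'}\le\tilde\rho_i\tilde\rho_{i'}+(\rho_i-\tilde\rho_i)_+\rho_{i'}+\rho_i(\rho_{i'}-\tilde\rho_{i'})_+.\]
By H\"older's inequality and \eqref{four},
\[\int(\rho_i-\tilde\rho_i)_+\rho_{i'}\le\Big(\int(\rho_i-\tilde\rho_i)_+\Big)^{2/3}\Big(\int\rho_i\rho_{i'}^3\Big)^{1/3}\le\theta_t^{2/3}\Lambda_t^B,\]
and the last term is bounded in the same way. Hence $\int\rho_i\rho_{i'}\le1+2\theta_t^{2/3}\Lambda_t^B$ for pairs that are out of phase. For the remaining pairs, \eqref{four} gives $\int\rho_i\rho_{i'}\le\Lambda_t^B$. Therefore
\[\|R_t-1\|_2^2=\frac1{|I_t|^2}\sum_{i,i'\in I_t}\int\rho_i\rho_{i'}-1\le C\Lambda_t^B\Big(\theta_t^{2/3}+\frac b\ell\Big).\]
By \eqref{theta} and Jensen's inequality, the left-hand side of \eqref{flat} is at most
\[C\big(B^{2/3}b^{-1/3}+b/\ell+B/T\big)\le CB\ell^{-1/4}.\qedhere\]
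\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} D. Aldous and P. Shields, \emph{A diffusion limit for a class of randomly-growing binary trees}, Probab. Theory Related Fields 79 (1988), 509--542.

\bibitem{AGW} R. Arratia, L. Gordon and M. S. Waterman, \emph{An extreme value theory for sequence matching}, Ann. Statist. 14 (1986), 971--993.

\bibitem{AW} R. Arratia and M. S. Waterman, \emph{An Erd\H{o}s--R\'enyi law with shifts}, Adv. Math. 55 (1985), 13--23.

\bibitem{BLR} V. Barros, L. Liao and J. Rousseau, \emph{On the shortest distance between orbits and the longest common substring problem}, Adv. Math. 344 (2019), 311--339.

\bibitem{BD} D. Blackwell and L. Dubins, \emph{Merging of opinions with increasing information}, Ann. Math. Statist. 33 (1962), 882--886.

\bibitem{Bowen} R. Bowen, \emph{Equilibrium states and the ergodic theory of Anosov diffeomorphisms}, Lecture Notes in Math. 470, Springer, 1975.

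\bibitem{Chang} W. Chang, B. Fang, X. Yun, S. Wang and X. Yu, \emph{Randomness testing of compressed data}, arXiv:1001.3485.

\bibitem{CLR} A. Coutinho, R. Lambert and J. Rousseau, \emph{Matching strings in encoded sequences}, Bernoulli 26 (2020), 2021--2050.

\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of information theory}, 2nd ed., Wiley, 2006.

\bibitem{Han} T. S. Han, \emph{Folklore in source coding: information-spectrum approach}, IEEE Trans. Inform. Theory 51 (2005), 747--753.

\bibitem{Hay} M. Hayashi, \emph{Second-order asymptotics in fixed-length source coding and intrinsic randomness}, IEEE Trans. Inform. Theory 54 (2008), 4619--4637.

\bibitem{HP} M. Hochman and N. Paviato, \emph{A threshold for Poisson behavior of non-stationary product measures}, arXiv:2501.11423.

\bibitem{KO} S. Karlin and F. Ost, \emph{Maximal length of common words among random letter sequences}, Ann. Probab. 16 (1988), 535--563.

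\bibitem{KS} S. T. Klein and D. Shapira, \emph{On the randomness of compressed data}, Information 11 (2020), article 196.

\bibitem{Pittel} B. Pittel, \emph{Asymptotical growth of a class of random trees}, Ann. Probab. 13 (1985), 414--427.

\bibitem{Ro} J. Rousseau, \emph{R\'enyi entropy and pattern matching for run-length encoded sequences}, arXiv:2003.05500.

\bibitem{Ser} G. Seroussi, \emph{On universal types}, IEEE Trans. Inform. Theory 52 (2006), 171--189.

\bibitem{Sha} S. Shaabanian, \emph{Almost sure asymptotics of the longest common substring}, arXiv:2612.01436.

\bibitem{Shields} P. C. Shields, \emph{The ergodic theory of discrete sample paths}, Grad. Stud. Math. 13, Amer. Math. Soc., 1996.

\bibitem{VKV} K. Visweswariah, S. R. Kulkarni and S. Verd\'u, \emph{Source codes as random number generators}, IEEE Trans. Inform. Theory 44 (1998), 462--471.

\bibitem{Welch} T. A. Welch, \emph{A technique for high-performance data compression}, Computer 17 (1984), no. 6, 8--19.

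\bibitem{LZ78} J. Ziv and A. Lempel, \emph{Compression of individual sequences via variable-rate coding}, IEEE Trans. Inform. Theory 24 (1978), 530--536.

\end{thebibliography}

\end{document}
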